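Claude

*Autonomous unpublished manuscript*

# A SHORT PROOF OF THE LUO–TSENG ERROR BOUND FOR CONVEX ESSENTIALLY SMOOTH MINIMIZATION

**ABSTRACT**

Let a function of the form $g(Ex)+\langle q,x\rangle$, with $g$ strictly convex and essentially smooth, be minimized over a polyhedral set. Luo and Tseng showed that the distance to the optimal solution set is locally bounded by a multiple of the projected gradient residual, and they deduced the linear convergence of several descent methods. We give a short, self-contained proof of their bound. The idea is to apply the gradient inequality at an optimal solution shifted by the residual. The proof needs no multipliers, no compactness of level sets and no Lipschitz continuity of the gradient. It also shows that the level set restriction in the original theorem can be deleted. We then recover the linear convergence results.

**KEY WORDS:** Error bound, linear convergence, polyhedral constraints, gradient projection, matrix splitting, coordinate descent.

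## 1 Introduction

Many descent methods converge linearly on problems that are not strongly convex and whose solution sets are unbounded. The standard explanation is an error bound of Luo and Tseng [LuT90]. The purpose of this paper is to prove that bound as simply as we can.

The problem is

$$\text{minimize } f(x)=g(Ex)+\langle q,x\rangle \quad\text{subject to } x\in X, \tag{1.1}$$

where $X\subseteq\Re^n$ is polyhedral, $E$ is an $m\times n$ matrix, $q\in\Re^n$ and $g:\Re^m\to(-\infty,\infty]$. We write $C_g$ and $C_f$ for the effective domains, $v^*$ for the optimal value and $X^*$ for the set of optimal solutions. The hypotheses are those of [LuT90].

**Assumption 1.1.** The set $C_g$ is open and nonempty. On it, $g$ is strictly convex and twice continuously differentiable, and $g(t)\to\infty$ whenever $t$ tends to a boundary point of $C_g$.

**Assumption 1.2.** The value $v^*$ is finite and attained, and $\nabla^2g(Ex^*)$ is positive definite for $x^*\in X^*$.

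With $[\cdot]^+$ the orthogonal projection onto $X$, define the distance and the residual

$$\phi(x)=\min_{y\in X^*}\|x-y\|,\qquad R(x)=x-[x-\nabla f(x)]^+ .$$

The main theorem of Luo and Tseng [LuT90, Theorem 2.1] states that for each $\zeta\in\Re$ there are $\tau,\delta>0$ such that

$$\phi(x)\le\tau\|R(x)\|\quad\text{whenever } x\in X,\ f(x)\le\zeta,\ \|R(x)\|\le\delta. \tag{1.2}$$

Their proof takes six lemmas. It identifies active constraints by a limiting argument and applies Hoffman's bound [Hof52] twice to Kuhn–Tucker systems. Wang and Lin [WaL14] removed the restriction on $\|R(x)\|$ for strongly convex $g$. Zhou and So [ZhS17] gave a proof by set-valued analysis, written out for bounded $X^*$.

The shortest earlier route that we know has two stages. First, Hoffman's bound gives quadratic growth of $f$ on a compact feasible set or on a level set; see Beck and Shtern [BeS17, Lemma 2.5] and Necoara, Nesterov and Glineur [NNG19, Section 4]. Second, quadratic growth gives a residual bound; see Drusvyatskiy and Lewis [DrL18, Corollary 3.6] and [NNG19, Theorem 7]. Zhang [Zha17, Theorem 4] has a direct version for $q=0$. These results assume a gradient that is Lipschitz continuous on all of $X$, and the first stage assumes a strongly convex $g$. Under Assumptions 1.1 and 1.2 neither need hold, and $[x-\nabla f(x)]^+$ may even lie outside $C_f$. To reach (1.2) along this route one must therefore also confine $Ex$ to a compact subset of $C_g$ and localize both stages.

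Our proof replaces the two stages and the localization by one inequality, (2.6) below, and one four-line estimate. Beyond convexity, it uses only the second-order expansion of $g$ at a single point. As a result, $\tau$ and $\delta$ do not depend on $\zeta$. This independence is known for quadratic $f$ [Rob81], but we have not seen it for (1.1), and the level set remains part of recent formulations of the property [LiL26, Definition 2.6]. We keep from earlier work the polyhedral description of $X^*$ (cf. [Man88]), the splitting of $f-v^*$ into two nonnegative terms (cf. [BeS17], [DrL18]), and a special case of Hoffman's bound, which we prove.

Section 2 contains the entire proof of the error bound. Section 3 derives the general convergence results of [LuT90], and Sections 4 and 5 apply them to the three algorithms treated there. Section 6 concludes.

All norms are Euclidean or induced by the Euclidean norm. We use the standard fact that, for a closed convex set $S$, a point $z\in S$ is the projection of $v$ onto $S$ if and only if $\langle v-z,y-z\rangle\le0$ for all $y\in S$.

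## 2 A Short Proof of the Error Bound

We begin by moving an optimal solution to the origin. Fix $\bar x\in X^*$ and let $\bar t=E\bar x$. Replace $X$ by $X-\bar x$, replace $q$ by $\nabla f(\bar x)$, and replace $g$ by

$$t\mapsto g(\bar t+t)-g(\bar t)-\langle\nabla g(\bar t),t\rangle .$$

Then $f$ becomes $x\mapsto f(\bar x+x)-f(\bar x)$, so distances, residuals and the assumptions are unaffected. For the rest of the paper we may thus suppose that

$$0\in X^*,\qquad v^*=0,\qquad g(0)=0,\qquad \nabla g(0)=0. \tag{2.1}$$

Now $q=\nabla f(0)$, and the optimality of $0$ gives

$$\langle q,x\rangle\ge0,\qquad\forall x\in X. \tag{2.2}$$

Since $\nabla^2g(0)$ is positive definite, Taylor's theorem provides $\sigma,\rho,\eta>0$ with

$$\sigma\|t\|^2\le g(t)\le\rho\|t\|^2\qquad\text{whenever }\|t\|\le\eta. \tag{2.3}$$

Convexity turns the lower estimate into one that is valid everywhere.

**Lemma 2.1.** We have $g(t)>0$ for $t\ne0$, and

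$$\|t\|\le\frac{\lambda}{\sigma}+\frac{g(t)}{\lambda},\qquad\forall t\in\Re^m,\ \forall\lambda\in(0,\sigma\eta]. \tag{2.4}$$

**Proof.** By (2.1) and convexity, $g\ge0$. Put $\epsilon=\lambda/\sigma\le\eta$. If $\|t\|\le\epsilon$, then (2.4) is clear. Otherwise $\sigma\epsilon^2\le g(\epsilon t/\|t\|)\le\epsilon g(t)/\|t\|$, so $\|t\|\le g(t)/\lambda$. Finally, if $g(t)=0$, letting $\lambda\downarrow0$ in (2.4) gives $t=0$. **Q.E.D.**

Both terms of $f$ are therefore nonnegative on $X$, and

$$X^*=\{x\in X\mid Ex=0,\ \langle q,x\rangle=0\}.$$

The next lemma is the case of Hoffman's bound that we need. Its proof is a standard kind of argument, included for completeness.

**Lemma 2.2.** There is a $\theta>0$ such that

$$\phi(x)\le\theta\,(\|Ex\|+\langle q,x\rangle),\qquad\forall x\in X. \tag{2.5}$$

**Proof.** If not, choose $x^r\in X$ with $\phi(x^r)>r(\|Ex^r\|+\langle q,x^r\rangle)$ for $r=1,2,\dots$. Let $y^r$ be the projection of $x^r$ onto $X^*$, and let $u^r=(x^r-y^r)/\phi(x^r)$. Then $\|u^r\|=1$, $Eu^r\to0$ and $\langle q,u^r\rangle\to0$. Pass to a subsequence along which $u^r\to u$ and the same inequalities $\langle a_i,x\rangle\ge b_i$ defining $X$ are active at every $y^r$.

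For an active inequality, $\langle a_i,u^r\rangle\ge0$ and hence $\langle a_i,u\rangle\ge0$. Also $Eu=0$ and $\langle q,u\rangle=0$. So, for each $r$, we have $y^r+\epsilon u\in X^*$ for small $\epsilon>0$. As $y^r$ is the projection of $x^r$, this forces $\langle u^r,u\rangle\le0$, contradicting $\langle u^r,u\rangle\to1$. **Q.E.D.**

We can now prove (1.2), with no restriction on $f(x)$.

**Theorem 2.1.** There are $\tau,\delta>0$ such that $\phi(x)\le\tau\|R(x)\|$ for every $x\in X\cap C_f$ with $\|R(x)\|\le\delta$.

**Proof.** Choose $\delta>0$ with $2\theta\delta\le\min\{1,\sigma\eta\}$ and $\|E\|\delta\le\eta$. Given such an $x$, let $z=[x-\nabla f(x)]^+$ and $w=x-z=R(x)$, and let $y$ be the point of $X^*$ nearest to $z$. Since $x-(y+w)=z-y$, the convexity of $f$ and the projection property of $z$ give

$$f(x)-f(y+w)\le\langle\nabla f(x),z-y\rangle\le\langle w,z-y\rangle\le\|w\|\,\phi(z). \tag{2.6}$$

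Because $Ey=0$ and $\langle q,y\rangle=0$, the left side equals $g(Ex)+\langle q,z\rangle-g(Ew)$. Hence, by (2.3),

$$g(Ex)+\langle q,z\rangle\le\rho\|Ew\|^2+\|w\|\,\phi(z). \tag{2.7}$$

If $w=0$, this says that $f(x)\le0$, so $x\in X^*$. Otherwise take $\lambda=2\theta\|w\|\le\min\{1,\sigma\eta\}$. Using in turn (2.5), then (2.4) with $\langle q,z\rangle\le\langle q,z\rangle/\lambda$, and then (2.7), we obtain

$$
\begin{aligned}
\phi(z)&\le\theta\,\big(\|Ew\|+\|Ex\|+\langle q,z\rangle\big)\\
&\le\theta\Big(\|Ew\|+\frac\lambda\sigma\Big)+\frac{g(Ex)+\langle q,z\rangle}{2\|w\|}\\
&\le\Big(\theta\|E\|+\frac{2\theta^2}{\sigma}+\frac{\rho\|E\|^2}{2}\Big)\|w\|+\frac{\phi(z)}2 .
\end{aligned}
$$

Since $\phi(x)\le\|w\|+\phi(z)$, the theorem holds with

$$\tau=1+2\theta\|E\|+4\theta^2/\sigma+\rho\|E\|^2. \qquad\textbf{Q.E.D.}$$

[The reason for the shift is the following. The gradient inequality at $y$ involves $\langle\nabla f(x),x-y\rangle$, whereas the projection controls $\langle\nabla f(x),z-y\rangle$. Earlier proofs bridge the gap by Lipschitz continuity of $\nabla f$. At $y+w$ there is no gap, and the only cost is $g(Ew)=O(\|w\|^2)$. In particular, $f$ is never evaluated at $z$.]

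We remark that one may instead keep the level set in (1.2) and drop the restriction on the residual, as in [WaL14]. Indeed, (2.4) and (2.5) bound $\phi$ on $\{x\in X\mid f(x)\le\zeta\}$ by some $\Delta$, so the constant $\max\{\tau,\Delta/\delta\}$ works on that whole set. The two restrictions cannot both be dropped: for $f(x)=x$ on $X=[0,\infty)$, we have $\phi(x)=x$ and $R(x)=\min\{x,1\}$.

## 3 General Conditions for Linear Convergence

We next recover Theorem 3.1 and Corollary 3.1 of [LuT90]. For a sequence $\{x^r\}$ in $X\cap C_f$, consider the following conditions, each required for some positive constant and all large $r$:

$$f(x^r)-v^*\le\kappa_1\phi(x^r)^2, \tag{3.1}$$

$$\|R(x^r)\|^2\le\kappa_2\,(f(x^r)-f(x^{r+1})), \tag{3.2}$$

$$\|x^{r+1}-x^r\|^2\le\kappa_3\,(f(x^r)-f(x^{r+1})). \tag{3.3}$$

The first deduction is that of Luo and Tseng.

**Theorem 3.1.** Under (3.1) and (3.2), $f(x^r)\to v^*$ at least linearly. If (3.3) also holds, then $x^r$ converges at least linearly to a point of $X^*$.

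**Proof.** Recall that $v^*=0$. Since $f\ge0$ on $X$, condition (3.2) gives $R(x^r)\to0$. By Theorem 2.1, for large $r$,

$$\phi(x^r)\le\tau\|R(x^r)\|\to0. \tag{3.4}$$

Then $f(x^r)\le\kappa(f(x^r)-f(x^{r+1}))$ with $\kappa=1+\kappa_1\kappa_2\tau^2$, that is, $f(x^{r+1})\le(1-1/\kappa)f(x^r)$. Under (3.3), the steps are at most $\sqrt{\kappa_3f(x^r)}$ and so decay geometrically. The limit lies in $X^*$ by (3.4). **Q.E.D.**

To verify (3.1), note that $\|Ex\|\le\|E\|\phi(x)$. Thus $\phi(x^r)\to0$ implies $Ex^r\to0$ and $\nabla f(x^r)\to q$. If moreover

$$\langle q,x^r\rangle=0\quad\text{for all large } r, \tag{3.5}$$

then $f(x^r)=g(Ex^r)\le\rho\|E\|^2\phi(x^r)^2$ for large $r$, which gives (3.1). We obtain (3.5) from a familiar perturbation property of linear programs (cf. [MaM79], [BuF93]). It replaces the second active set argument of [LuT90].

**Lemma 3.1.** If $p$ is close enough to $q$, then every minimizer $x$ of $\langle p,\cdot\rangle$ over $X$ satisfies $\langle q,x\rangle=0$.

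**Proof.** Apply Lemma 2.2 with the zero matrix in place of $E$. It yields a constant $\theta'$ and, for each $x\in X$, a point $y\in X$ with $\langle q,y\rangle=0$ and $\|x-y\|\le\theta'\langle q,x\rangle$. If $x$ minimizes $\langle p,\cdot\rangle$, then

$$0\le\langle q,x\rangle=\langle q,x-y\rangle\le\langle q-p,x-y\rangle\le\theta'\|q-p\|\,\langle q,x\rangle .$$

It suffices that $\theta'\|q-p\|<1$. **Q.E.D.**

**Corollary 3.1.** Suppose that (3.2) and (3.3) hold and that, for large $r$,

$$x^{r+1}=[x^r-\alpha^r\nabla f(x^r)+e^r]^+, \tag{3.6}$$

where $\alpha^r\ge\underline\alpha>0$ and $e^r\to0$. Then (3.1) holds, so $f(x^r)$ converges at least linearly to $v^*$, and $x^r$ converges at least linearly to a point of $X^*$.

**Proof.** Equation (3.6) says that $x^{r+1}$ minimizes $\langle p^r,\cdot\rangle$ over $X$, where

$$p^r=\nabla f(x^r)+(x^{r+1}-x^r-e^r)/\alpha^r. \tag{3.7}$$

By (3.4), which used only (3.2), we have $\nabla f(x^r)\to q$. By (3.3), $x^{r+1}-x^r\to0$. Hence $p^r\to q$, and Lemma 3.1 gives (3.5). **Q.E.D.**

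## 4 Linear Convergence of Gradient Projection and Matrix Splitting

This section and the next verify the above conditions for the algorithms of [LuT90]. The verifications follow [LuT90] and [LuT93] in substance. Write $s^r=x^{r+1}-x^r$.

**Lemma 4.1.** If (3.3) and (3.6) hold with $\alpha^r\ge\underline\alpha>0$ and $\|e^r\|\le\kappa\|s^r\|$, then Corollary 3.1 applies.

**Proof.** By (3.3), $s^r\to0$, so $e^r\to0$. With $p^r$ as in (3.7), we have $x^{r+1}=[x^{r+1}-p^r]^+$. Since the projection is nonexpansive,

$$\|R(x^r)\|\le2\|s^r\|+\|p^r-\nabla f(x^r)\|\le\big(2+(1+\kappa)/\underline\alpha\big)\|s^r\|.$$

Together with (3.3), this gives (3.2). **Q.E.D.**

**Theorem 4.1.** Let $x^0\in X$ and $\epsilon>0$. In each of the following cases, $x^r$ converges at least linearly to a point of $X^*$.

(a) *Gradient projection.* Here $\nabla f$ is $L$-Lipschitz on $\Re^n$, and $x^{r+1}=[x^r-\alpha^r\nabla f(x^r)]^+$ with $\epsilon\le\alpha^r\le2/(L+2\epsilon)$.

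(b) *Matrix splitting.* Here $f$ is quadratic with Hessian $B+C$, the symmetric part of $B-C$ has least eigenvalue $\gamma\ge2\epsilon$, and

$$x^{r+1}=[x^{r+1}-\nabla f(x^r)-Bs^r+h^r]^+,\qquad\|h^r\|\le(\gamma/2-\epsilon)\|s^r\|.$$

**Proof.** Both iterations have the form (3.6). In (a), $e^r=0$. In (b), $\alpha^r=1$ and $e^r=(I-B)s^r+h^r$. By Lemma 4.1 only (3.3) remains, and we derive it from $\langle p^r,s^r\rangle\le0$. In (a),

$$f(x^{r+1})-f(x^r)\le\langle\nabla f(x^r),s^r\rangle+\tfrac L2\|s^r\|^2\le-\big(\tfrac1{\alpha^r}-\tfrac L2\big)\|s^r\|^2\le-\epsilon\|s^r\|^2 .$$

In (b), $p^r=\nabla f(x^r)+Bs^r-h^r$, so

$$f(x^{r+1})-f(x^r)=\langle p^r,s^r\rangle+\langle h^r,s^r\rangle-\tfrac12\langle s^r,(B-C)s^r\rangle\le-\epsilon\|s^r\|^2 . \qquad\textbf{Q.E.D.}$$

## 5 Linear Convergence of Coordinate Descent

Suppose now that $X$ is a box and that every column of $E$ is nonzero. Starting from $x^0\in X\cap C_f$, let $x^{r+1}$ be obtained from $x^r$ by minimizing $f$ over $X$ along a coordinate $i_r$. Thus $R_{i_r}(x^{r+1})=0$.

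Under the *almost cyclic rule*, every coordinate is selected in any $N$ consecutive iterations. Under the *Gauss–Southwell rule*, $|R_{i_r}(x^r)|\ge\beta\max_j|R_j(x^r)|$ for a fixed $\beta\in(0,1]$, and we set $N=1$.

**Theorem 5.1.** Under either rule, $x^r$ converges at least linearly to a point of $X^*$.

**Proof.** By (2.2), all $Ex^r$ lie in $K=\{t\mid g(t)\le f(x^0)\}$. This convex subset of $C_g$ is bounded by (2.4) and closed by Assumption 1.1. So $\nabla g$ is Lipschitz on $K$, and $\|R(x^{r+1})-R(x^r)\|\le L\|s^r\|$ for some $L$. Since $R_{i_r}(x^{r+1})=0$, either rule gives a constant $\kappa$ with

$$\|R(x^r)\|\le\kappa\,(\|s^r\|+\dots+\|s^{r+N-1}\|). \tag{5.1}$$

Let $D(t,t')=g(t)-g(t')-\langle\nabla g(t'),t-t'\rangle$. Since $\langle\nabla f(x^{r+1}),s^r\rangle\le0$,

$$f(x^r)-f(x^{r+1})\ge D(Ex^r,Ex^{r+1}). \tag{5.2}$$

The left side tends to zero. The function $D$ is continuous on the compact set $K\times K$ and positive off its diagonal, so $Es^r\to0$. Also $\|Es^r\|\ge\mu\|s^r\|$, where $\mu>0$ is the least norm of a column of $E$. Hence $s^r\to0$, and (5.1) and Theorem 2.1 give $\phi(x^r)\to0$.

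In particular $Ex^r\to0$. As $g$ is strongly convex near $0$, (5.2) yields a $c>0$ such that

$$f(x^r)-f(x^{r+1})\ge c\|s^r\|^2\quad\text{for all large } r. \tag{5.3}$$

By (5.1), (5.3) and the Cauchy–Schwarz inequality, the subsequence $\{x^{kN}\}$ satisfies (3.2) and (3.3).

To prove (3.5), consider an index $i$ with $q_i>0$; the case $q_i<0$ is symmetric. By (2.1) and (2.2), the lower bound on $x_i$ is $0$, and $x_i=0$ throughout $X^*$. Hence $x_i^r\to0$. Since $\nabla_if(x^r)\to q_i>0$, every sufficiently late update of coordinate $i$ sets it to $0$. Thus $x_i^r$ is eventually constant, and the constant is $0$. This proves (3.5), and hence (3.1).

Theorem 3.1 now applies to $\{x^{kN}\}$. Since $f(x^r)$ is nonincreasing, it decays geometrically, and by (5.3) so does $\|s^r\|$. The whole sequence therefore converges at least linearly. **Q.E.D.**

## 6 Conclusion and Extensions

We have derived the Luo–Tseng error bound from the gradient inequality at a shifted optimal solution, with constants independent of the level set.

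Section 2 uses less than Assumptions 1.1 and 1.2. It applies to any convex $g$ that satisfies (2.3) after normalization, with any subgradient of $f$ at $x$ in place of $\nabla f(x)$. Polyhedrality enters only through Lemma 2.2, so Theorem 2.1 also holds for any closed convex $X$ that satisfies (2.5). On the other hand, (2.6) depends on convexity, so the argument does not cover the non-convex quadratic problems for which similar bounds are known [Rob81].

## References

Statement numbers refer to the report or arXiv version where one is listed.

[BeS17] Beck, A. and Shtern, S., "Linearly Convergent Away-Step Conditional Gradient for Non-strongly Convex Functions," *Math. Prog.*, 164 (2017), 1–27; arXiv:1504.05002.

[BuF93] Burke, J. V. and Ferris, M. C., "Weak Sharp Minima in Mathematical Programming," *SIAM J. Contr. & Optim.*, 31 (1993), 1340–1359.

[DrL18] Drusvyatskiy, D. and Lewis, A. S., "Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods," *Math. Oper. Res.*, 43 (2018), 919–948; arXiv:1602.06661.

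[Hof52] Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," *J. Res. Natl. Bur. Standards*, 49 (1952), 263–265.

[LiL26] Li, J. and Li, Q., "Primal-Dual Error Bounds and KKT Metric Subregularity in Convex Composite Optimization," arXiv:2610.08587 (2026).

[LuT90] Luo, Z.-Q. and Tseng, P., "On the Linear Convergence of Descent Methods for Convex Essentially Smooth Minimization," Report LIDS-P-1979, M.I.T. (1990); *SIAM J. Contr. & Optim.*, 30 (1992), 408–425.

[LuT93] Luo, Z.-Q. and Tseng, P., "Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach," *Ann. Oper. Res.*, 46 (1993), 157–178.

[Man88] Mangasarian, O. L., "A Simple Characterization of Solution Sets of Convex Programs," *Oper. Res. Lett.*, 7 (1988), 21–26.

[MaM79] Mangasarian, O. L. and Meyer, R. R., "Nonlinear Perturbation of Linear Programs," *SIAM J. Contr. & Optim.*, 17 (1979), 745–752.

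[NNG19] Necoara, I., Nesterov, Yu. and Glineur, F., "Linear Convergence of First Order Methods for Non-strongly Convex Optimization," *Math. Prog.*, 175 (2019), 69–107; arXiv:1504.06298.

[Rob81] Robinson, S. M., "Some Continuity Properties of Polyhedral Multifunctions," *Math. Prog. Study*, 14 (1981), 206–214.

[WaL14] Wang, P.-W. and Lin, C.-J., "Iteration Complexity of Feasible Descent Methods for Convex Optimization," *J. Mach. Learn. Res.*, 15 (2014), 1523–1548.

[Zha17] Zhang, H., "The Restricted Strong Convexity Revisited: Analysis of Equivalence to Error Bound and Quadratic Growth," *Optim. Lett.*, 11 (2017), 817–833; arXiv:1511.01635.

[ZhS17] Zhou, Z. and So, A. M.-C., "A Unified Approach to Error Bounds for Structured Convex Optimization Problems," *Math. Prog.*, 165 (2017), 689–728; arXiv:1512.03518.
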